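\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Hypothesis}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\UFS}{\mathcal{U}_{\mathrm{FS}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{\LARGE\bf The Gain from Inactivation in a Collective Migration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the collective migration model of Piccoli, Pouradier Duteil and Scharf, each of $N$ agents divides its effort between tracking a target velocity and aligning with the group, and the total tracking effort is at most $M<N$. For the interaction function $a\equiv1$, those authors found that it can be optimal to leave the control unused for a while (Inactivation), and observed numerically that the benefit is negligible. We study how far this conclusion extends. The gain from Inactivation is defined as the best final cost under full-strength control, divided by the optimal final cost. For $a\equiv1$ we compute its supremum, which is $N/(N-M)$ when $M$ is an integer. For every other nonnegative, Lipschitz, non-increasing $a$ with $a(0)=1$, and for $N\geq3$ and $M\leq1$, the gain grows exponentially with the final time on an open set of planar initial conditions. This includes all Cucker-Smale interactions. At one of these initial conditions, every nonzero control is exponentially worse than no control. Finally, the growth exponent of the gain never exceeds $2(1-M/N)$ in this class of interactions, and for even $N\geq256M$ we give an example where it is at least $2(1-3M/N)$.
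\end{abstract}

\section*{Introduction}

A group of animals or robots can agree on a common velocity through mutual interaction alone. The standard description of this process is the Cucker-Smale model \cite{CS}, where two agents at distance $r$ influence each other with strength $a(r)=(1+r^2)^{-\beta}$. Conditions for alignment are given in \cite{CS,HL}, and controls that enforce it are designed in \cite{CFPT}. A migrating group must also agree on the \emph{right} velocity. Since sensing the route is costly, some members lead and the others follow. The emergence of these roles is studied in \cite{GC,PL}, and optimal control through transient leaders in \cite{AAMS}.

Piccoli, Pouradier Duteil and Scharf \cite{PPS} formulated the choice of leaders as a control problem. With the target velocity set to zero, their system is
\begin{equation}\label{model}
\begin{cases}
\dot x_i=v_i\\
\dot v_i=-\alpha_iv_i+(1-\alpha_i)\dfrac1N\displaystyle\sum_{j=1}^Na(|x_j-x_i|)(v_j-v_i)
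\end{cases}\qquad i\in\{1,\dots,N\},
\end{equation}
where $x_i,v_i\in\R^d$ and the controls $\alpha_i\in[0,1]$ satisfy $\sum_i\alpha_i\leq M$. The final cost is the value of $\V=\frac1N\sum_i|v_i|^2$ at a given time $T$. For $a\equiv1$ and $M=1$ they proved an \emph{Inactivation Principle}, named after a phenomenon in arm movements \cite{Berret}: an optimal control vanishes on an initial interval, possibly empty, and has full strength afterwards. In their simulations, Inactivation occurred in at most $1.8\%$ of the trials, and the average improvements were at most $1.53\%$. They therefore recommend using full strength throughout. See also the survey \cite{survey}. To our knowledge, no bound on the loss caused by this recommendation has been published, and its validity for distance-dependent interactions has not been examined.

We measure the loss by the \emph{gain} $G(T)$, the best final cost among full-strength controls divided by the best final cost among all controls. We consider nonnegative, Lipschitz, non-increasing interaction functions with $a(0)=1$. When $a\equiv1$, we find the exact supremum of $G$ for all $N\geq2$ and $0<M<N$. For $M=1$ it equals $N/(N-1)$, which justifies the recommendation of \cite{PPS} for large groups.

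Our main result is that this does not extend to any other interaction function. For $N\geq3$, $d\geq2$ and $M\leq1$, \emph{the gain is bounded if and only if $a\equiv1$}. Otherwise it grows exponentially in $T$ on an open set of planar initial conditions. The example is a regular polygon of agents moving towards its center. Without control, the agents have just enough momentum to reach, in the limit, a configuration where all interactions equal $1$. A nonzero control either stops them short of such a configuration or creates a mean velocity that cannot be removed quickly. In both cases the best convergence rate is lost for good. For Cucker-Smale interactions, this happens in arbitrarily tight and slow flocks, in which $a$ stays as close to $1$ as one likes.

The exponent obtained in this way may be small, so we then ask how large it can be. For each initial condition we show that $G(T)=O(T^5e^{2(1-M/N)T})$. For even $N\geq256M$, we construct an interaction function and an initial condition on the line with $G(T)\geq ce^{2(1-3M/N)T}$. The two exponents agree in the limit $M/N\to0$.

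The proofs bound all controls directly and do not use the maximum principle. They draw on some known ideas. Section \ref{sec:const} uses the invariance of the direction of the mean velocity from \cite{PPS}. The relation between speed and $\int a$ along free trajectories, and the functional in Lemma \ref{lem:conf}, are in the spirit of Ha and Liu \cite{HL}. We also use the classical Lyapunov-Perron formula and invariant cones.

Section \ref{sec:gen} introduces the gain and proves two general estimates. Section \ref{sec:const} treats the constant interaction, and Section \ref{sec:var} the non-constant ones. Section \ref{sec:max} presents the example with nearly maximal exponent, whose main estimate is proved in the Appendix.

\section{Gain function and general estimates}\label{sec:gen}

Let $N\geq2$, $0<M<N$ and $m=M/N$. The following assumption is in force throughout.

\begin{hyp}\label{hyp:a}
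The function $a:[0,\infty)\to[0,1]$ is non-increasing and $L$-Lipschitz, and $a(0)=1$.
\end{hyp}

Let $\U$ be the set of measurable $\alpha:[0,\infty)\to[0,1]^N$ with $\sum_i\alpha_i\leq M$ almost everywhere. Let $\UFS$ be the subset of \emph{full-strength} controls, for which $\sum_i\alpha_i=M$ almost everywhere. Given an initial condition with $v(0)\neq0$, we write $\V_\alpha$ for the cost along the trajectory driven by $\alpha$, and set
\[
G(T)=\frac{\min_{\alpha\in\UFS}\V_\alpha(T)}{\min_{\alpha\in\U}\V_\alpha(T)}\geq1 .
\]

\begin{prob}
Decide for which $a$ the gain is bounded over all initial conditions and final times. When it is not, find how fast it can grow with $T$.
\end{prob}

\subsection{Rescaling of the dynamics}

For $z,z'\in(\R^d)^N$ we write
\[
\bar z=\frac1N\sum_iz_i,\quad z^\perp=(z_i-\bar z)_i,\quad\langle z,z'\rangle=\frac1N\sum_iz_i\cdot z_i',\quad\|z\|^2=\langle z,z\rangle,\quad\|z\|_\infty=\max_i|z_i| ,
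\]
and likewise in $\R^N$. Thus $\V=\|v\|^2$. We put $\alpha z=(\alpha_iz_i)_i$ and $\one=(1,\dots,1)$. Matrices of size $N$ act on the agent index and carry the operator norm.

With $a_{ij}=a(|x_i-x_j|)$, define $B=B(x)$, $P=P(x)$ and $D$ by
\[
(Bz)_i=\frac1N\sum_j(1-a_{ij})(z_i-z_j),\qquad(Pz)_i=\bar z+(Bz)_i,\qquad D=\mathrm{diag}(1-\alpha_i).
\]
The velocity equation in \eqref{model} is $\dot v=-v+DPv$. Hence the \emph{rescaled velocity} $y=e^tv$ satisfies
\begin{equation}\label{y}
\dot y=DP(x)\,y .
\end{equation}
The matrix $P$ is symmetric, $P\one=\one$, $P_{ij}=a_{ij}/N$ for $i\neq j$, and $P_{ii}\geq1/N$. Moreover
\begin{equation}\label{form}
\langle z,Pz\rangle=|\bar z|^2+\frac1{2N^2}\sum_{i,j}(1-a_{ij})|z_i-z_j|^2 .
\end{equation}
Since $\frac1{2N^2}\sum_{i,j}|z_i-z_j|^2=\|z^\perp\|^2$, we have $0\leq P\leq\Id$ as quadratic forms, and
\begin{equation}\label{lip}
\|P(x)-P(x')\|=\|B(x)-B(x')\|\leq2L\|(x-x')^\perp\|_\infty .
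\end{equation}

We shall use three elementary facts.
\begin{itemize}
\item[(F1)] For each unit vector $\ee$, the quantity $\max(0,\max_iv_i\cdot\ee)$ is non-increasing along \eqref{model}. Hence so is $\|v\|_\infty$.
\item[(F2)] Since $\|\dot v\|\leq2\|v\|$, we have $\|v(t)\|\geq e^{-2t}\|v(0)\|$.
\item[(F3)] The sets $\U$ and $\UFS$ are weak-$*$ compact. The trajectory depends continuously, uniformly on bounded time intervals, on the initial condition and on the control in this topology. This follows from the Arzel\`a-Ascoli theorem and uniqueness of solutions, because \eqref{model} is affine in $\alpha$.
\end{itemize}
In particular, the minima defining $G$ exist and are positive.

\subsection{An upper bound on the gain}

\begin{prop}\label{prop:upper}
For each initial condition with $v(0)\neq0$ there is a constant $C$ such that
\[
G(T)\leq CT^5e^{2(1-m)T}\qquad\text{for all }T\geq1 .
\]
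\end{prop}

\begin{proof}
The full-strength control $\alpha_i\equiv m$ gives $\dot y=(1-m)Py$, and so $\V(T)\leq e^{-2mT}\V(0)$. It remains to show that $\|y(T)\|^2\geq cT^{-5}$ for all controls, with $c>0$ independent of $T$ and of the control.

Let $\varepsilon=1/T$ and $\nu=\|v(0)\|_\infty$. If $\|v(T)\|_\infty\geq\varepsilon^2\nu$, we are done. Otherwise choose $t_0\in[0,T]$ with $\|v(t_0)\|_\infty=\varepsilon^2\nu$. The function $E=\langle y,Py\rangle+\varepsilon\|y\|^2$ lies between $\varepsilon\|y\|^2$ and $2\|y\|^2$. By (F1) and \eqref{lip}, $\|\dot P\|\leq2L\varepsilon^2\nu$ almost everywhere on $[t_0,T]$. Put $g=Py$. Since $|g_i|^2+\varepsilon y_i\cdot g_i\geq-\varepsilon^2|y_i|^2/4$, on this interval
\[
\dot E=2\langle g+\varepsilon y,Dg\rangle+\langle y,\dot Py\rangle\geq-\varepsilon^2\left(\tfrac12+2L\nu\right)\|y\|^2\geq-\varepsilon\left(\tfrac12+2L\nu\right)E .
\]
Therefore $\|y(T)\|^2\geq\frac\varepsilon2e^{-1/2-2L\nu}\|y(t_0)\|^2$. Finally $\|y(t_0)\|^2\geq\varepsilon^4\nu^2/N$.
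\end{proof}

\subsection{A trapping lemma}

Once the interaction pulls every agent in a common direction, no control can make the group converge quickly.

\begin{lemma}\label{lem:trap}
Consider a trajectory with any $\alpha\in\U$. Let $\ee$ be a unit vector and $\xi_i=v_i(t_0)\cdot\ee$. Suppose that $(P(x(t))\xi)_i\geq\gamma>0$ for all $i$ and all $t\geq t_0$. Then $\|v(t)\|\geq\gamma e^{-2m(t-t_0)}$ for all $t\geq t_0$.
\end{lemma}

\begin{proof}
We may take $t_0=0$. Let $\Psi(t,s)$ be the transition matrix of the linear equation \eqref{y} along the trajectory. Its entries are nonnegative for $t\geq s$, and
\[
\Psi(t,0)=\Id+\int_0^t\Psi(t,s)D(s)P(x(s))\,ds .
\]
Let $z(t)=\Psi(t,0)\one$, so that $z_i\geq1$. Since $P(\xi-\gamma\one)\geq0$ entrywise, the identity gives $\Psi(t,0)\xi-\gamma z(t)\geq\xi-\gamma\one$ entrywise. As $\bar\xi=\overline{P\xi}\geq\gamma$, averaging yields $\bar y(t)\cdot\ee\geq\gamma\bar z(t)$.

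By the symmetry of $P$ and the arithmetic-geometric mean inequality,
\[
\frac d{dt}\sum_i\ln z_i=\sum_{i,j}P_{ij}(1-\alpha_i)\frac{z_j}{z_i}\geq\sum_{i,j}P_{ij}\sqrt{(1-\alpha_i)(1-\alpha_j)}\geq\sum_{i,j}P_{ij}(1-\alpha_i-\alpha_j)\geq N-2M .
\]
Hence $\bar z(t)\geq(\prod_iz_i(t))^{1/N}\geq e^{(1-2m)t}$, and the claim follows from $\|v\|\geq e^{-t}|\bar y|$.
\end{proof}

\section{Final cost with constant interaction}\label{sec:const}

\begin{theorem}[Exact worst-case gain]\label{th:const}
Let $a\equiv1$, $d\geq1$ and $\sigma=M-\lfloor M\rfloor$. The supremum of $G(T)$ over all $T>0$ and all initial conditions with $v(0)\neq0$ is
\[
\Gamma=\frac{N\big(N-M-\sigma(1-\sigma)\big)}{(N-M)^2}.
\]
In particular, it equals $N/(N-M)$ when $M$ is an integer.
\end{theorem}

\begin{proof}
Let $Z=\{\zeta\in[0,1]^N:\bar\zeta=1-m\}$. Each vertex of this polytope has $\lfloor M\rfloor$ entries $0$, one entry $1-\sigma$, and all others $1$. By convexity, $\Gamma=\max_{\zeta\in Z}\|\zeta\|^2/\bar\zeta^2>1$.

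\emph{Upper bound.} Equation \eqref{y} reads $\dot y_i=(1-\alpha_i)\bar y$. If $\bar y(0)=0$, then $y$ is constant and $G=1$. Otherwise $\ee=\bar y/|\bar y|$ is constant, and any $\alpha\in\U$ gives
\[
y(T)=y(0)+\zeta\ee,\qquad\zeta_i=\int_0^T(1-\alpha_i)|\bar y|\,dt .
\]
With $s=\int_0^T|\bar y|\,dt$, we have $0\leq\zeta_i\leq s$ and $\bar\zeta\geq(1-m)s$. So $\zeta'=(1-m)\zeta/\bar\zeta$ belongs to $Z$, and consequently $\|\zeta^\perp\|^2\leq(1-1/\Gamma)\|\zeta\|^2$. Since $\bar y(0)\cdot\ee>0$,
\[
\langle y(0),\zeta\ee\rangle\geq\langle y(0),\zeta^\perp\ee\rangle\geq-\sqrt{1-1/\Gamma}\;\|y(0)\|\,\|\zeta\| .
\]
Expanding $\|y(T)\|^2$ and minimizing over $\|\zeta\|$ gives $\|y(T)\|^2\geq\|y(0)\|^2/\Gamma$.

The constant control $\one-\zeta'$ has full strength. It leads to $y(0)+\lambda\zeta\ee$, where
\[
0\leq\lambda\bar\zeta=|\bar y(0)|\big(e^{(1-m)T}-1\big)\leq|\bar y(T)|-|\bar y(0)|=\bar\zeta .
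\]
Thus $\lambda\in[0,1]$, and by convexity $\|y(0)+\lambda\zeta\ee\|^2\leq\max(\|y(0)\|^2,\|y(T)\|^2)\leq\Gamma\|y(T)\|^2$.

\emph{Lower bound.} Let $\zeta$ be a vertex of $Z$, let $\ee$ be a unit vector, and let $\lambda=1-1/\Gamma=\|\zeta^\perp\|^2/\|\zeta\|^2$. Take
\[
v(0)=(\varepsilon\one-\zeta^\perp)\ee,\qquad\varepsilon=\lambda\bar\zeta\,e^{-(1-m/2)T},
\]
and let $T\to\infty$. Under any full-strength control, the increments of the $y_i\cdot\ee$ are nonnegative, with mean $\varepsilon(e^{(1-m)T}-1)\to0$. So $\|y(T)\|^2\to\|\zeta^\perp\|^2$, uniformly over $\UFS$.

Now use $\alpha=0$ on $[0,T/2]$ and $\alpha=\one-\zeta$ afterwards. The increment of $y$ on the first interval is $\varepsilon(e^{T/2}-1)\one\ee\to0$. On the second it is a multiple of $\zeta\ee$, and $\bar y(T)=\lambda\bar\zeta\ee$. Hence $\|y(T)\|^2\to\|\lambda\zeta-\zeta^\perp\|^2=\|\zeta^\perp\|^2/\Gamma$.
\end{proof}

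\begin{remark}
The relative improvement tabulated in \cite{PPS} is $1-1/G$, computed with $d=1$ and $M=1$. Its supremum is therefore exactly $1/N$, for instance $20\%$ for five agents.
\end{remark}

\section{Final cost with distance-dependent interaction}\label{sec:var}

Until Corollary \ref{cor:iff} we assume the following.

\begin{hyp}\label{hyp:b}
$a\not\equiv1$, $N\geq3$, $M\leq1$ and $d=2$.
\end{hyp}

Then $\bar\alpha\leq m\leq1/3$, and at most one $\alpha_i$ exceeds $1/2$ at a given time. The construction has a parameter $\eta>0$, which is taken small enough in terms of $N$ and $L$. In this section the constants $C$ and $C_0$ depend only on $N$ and $L$.

\subsection{The contracting polygon}

Let $u_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$, with indices modulo $N$, so that $\bar u=0$ and $\|u\|=1$. The diameter of this polygon is $\ell=|u_i-u_{i+n}|$, where $n=\lfloor N/2\rfloor$. Let $r_*=\max\{r:a(r)=1\}$ and $\rho_*=r_*/\ell$, so that $B(-\rho_*u)=0$. By symmetry, for $\rho\geq0$,
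\[
B(-\rho u)u=\mu(\rho)u,\qquad\mu(\rho)=\frac1N\sum_j\big(1-a(\rho|u_1-u_j|)\big)(1-u_1\cdot u_j).
\]
The function $\mu$ is non-decreasing, and $0<\mu(\rho)\leq2L(\rho-\rho_*)$ for $\rho>\rho_*$. Define $\rho(t)$ and $w(t)$ by
\[
\dot\rho=-w,\qquad w=\int_{\rho_*}^{\rho}(1-\mu(s))\,ds,\qquad\rho(0)=\rho_*+\eta .
\]
Then $\dot w=-(1-\mu(\rho))w$, so $(x^0,v^0)=(-\rho u,wu)$ solves \eqref{model} with $\alpha\equiv0$. We denote its initial condition by $X^0$ and set $y^0=e^tv^0$.

We have $(\rho-\rho_*)-L(\rho-\rho_*)^2\leq w\leq\rho-\rho_*$. For $L\eta\leq1/6$, comparison with the linear and logistic equations gives
\begin{equation}\label{free}
\eta\leq e^t(\rho-\rho_*)\leq\tfrac65\eta,\qquad\tfrac56\eta\leq e^tw\leq\tfrac65\eta,\qquad\|B(x^0(t))\|\leq C\eta e^{-t}.
\end{equation}
Put $f=\mu(\rho)e^tw$. Since $\mu(\rho(t))$ is positive and non-increasing,
\begin{equation}\label{f}
\dot y^0=B(x^0)y^0=fu,\qquad0<f(s)\leq\tfrac32f(t)\quad\text{for }s\geq t .
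\end{equation}

We first show that no control can move the relative positions far. Define
\[
W(v)=\|v^\perp\|+\sqrt N|\bar v|,\qquad\Omega=\big\{(x,v):\|(x+\rho_*u)^\perp\|+2W(v)<4\eta\big\}.
\]
The set $\Omega$ is open and contains $X^0$, since $w(0)\leq\eta$.

\begin{lemma}\label{lem:conf}
The set $\Omega$ is forward invariant under every $\alpha\in\U$. There is a constant $C_0$ such that, along any trajectory in $\Omega$,
\begin{equation}\label{conf}
\|B(x)z\|_\infty\leq C_0\eta\|z^\perp\|\ \text{ for all }z,\qquad\|P(x(s))-P(x(t))\|\leq C_0\|v(t)\|\ \text{ for }s\geq t .
\end{equation}
\end{lemma}

\begin{proof}
The first bound holds in $\Omega$ by \eqref{lip}, since $B(-\rho_*u)=0$ and $Bz=Bz^\perp$. The dynamics give
\[
\dot{\bar v}=-\bar\alpha\bar v-\overline{\alpha Bv},\qquad\dot v^\perp=-v^\perp-\alpha^\perp\bar v+(DBv)^\perp .
\]
Since $\|\alpha^\perp\|\leq\|\alpha\|\leq\sqrt N\bar\alpha$, in $\Omega$ we obtain $\dot W\leq-(1-C\eta)\|v^\perp\|\leq-\frac12\|v^\perp\|$. Hence $\|(x+\rho_*u)^\perp\|+2W$ is non-increasing, which proves invariance. It also follows that $\int_t^\infty\|v^\perp\|\,ds\leq2W(v(t))$, and \eqref{lip} gives the second bound.
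\end{proof}

\subsection{Effect of a nonzero control}

Call a state in $\Omega$ \emph{slow} if there are a neighborhood of it and a constant $c>0$ such that
\begin{equation}\label{slow}
\|v(t)\|\geq c\,e^{-(1-c)t}\qquad\text{for all }t\geq0
\end{equation}
for every trajectory starting in that neighborhood, whatever the control. By contrast, $\|v^0(t)\|\leq\frac65\eta e^{-t}$.

\begin{prop}\label{prop:slow}
If $\alpha\in\U$ is not zero almost everywhere, then the trajectory from $X^0$ driven by $\alpha$ reaches a slow state in finite time.
\end{prop}

\begin{proof}
Suppose that no state on this trajectory $(x,v)$ is slow.

\smallskip\noindent\emph{Step 1: the positions converge.}
Any state in $\Omega$ with $\gamma:=|\bar v|-C_0\eta\|v\|>0$ is slow. Indeed, by Lemma \ref{lem:conf}, Lemma \ref{lem:trap} applies with $\ee=\bar v/|\bar v|$ to every trajectory issued from it. Moreover $2m\leq2/3$, and $\gamma$ depends continuously on the state.

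Hence $|\bar y|\leq C_0\eta\|y\|$ along our trajectory, and $\|\dot y\|\leq2C_0\eta\|y\|\leq\frac14\|y\|$. It follows that $x(t)$ has a limit $x_\infty$. With $Q=P(x_\infty)$, we have
\begin{equation}\label{apriori}
\|y(t)\|\leq\eta e^{t/4},\qquad\|P(x(t))-Q\|\leq C_0\|v(t)\|\leq C_0\eta e^{-3t/4}.
\end{equation}

\smallskip\noindent\emph{Step 2: two agents stop at a distance greater than $r_*$.}
Set
\[
A=\int_0^\infty e^{-t}\bar\alpha f\,dt>0,\qquad\Delta=\sup_{t\geq0}\big(\|(x-x^0)^\perp\|+\|(v-v^0)^\perp\|\big)<\infty .
\]
Write $B(x)y=fu+k$, where $k=(B(x)-B(x^0))y+B(x^0)(y-y^0)$. By \eqref{lip}, \eqref{free} and \eqref{apriori},
\[
\|k(t)\|\leq C\eta\Delta e^{t/4}.
\]
The mean satisfies $\dot{\bar y}=(1-\bar\alpha)\bar y-\overline{\alpha(fu+k)}$. Since $1-\bar\alpha\geq2/3$ while $|\bar y|\leq\eta e^{t/4}$, we can integrate backwards from infinity:
\[
\bar y(t)=\int_t^\infty e^{-\int_t^s(1-\bar\alpha)}\;\overline{\alpha(fu+k)}(s)\,ds .
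\]
Using $|\overline{\alpha u}|\leq\bar\alpha\leq1/3$ and \eqref{f}, we get
\begin{equation}\label{mean}
|\bar y(t)|\leq\int_t^\infty e^{-\frac23(s-t)}\big(\tfrac12f(t)+\|k(s)\|\big)ds\leq\tfrac34f(t)+C\eta\Delta e^{t/4}.
\end{equation}

The deviation $\omega=(y-y^0)^\perp$ satisfies $\omega(0)=0$ and $\dot\omega=(-f\alpha u-\alpha\bar y+Dk)^\perp$. Notice that $\langle u,\alpha u\rangle=\bar\alpha$ and $|\langle u,\alpha\bar y\rangle|\leq\bar\alpha|\bar y|$. So \eqref{mean} gives
\begin{equation}\label{dev}
\|\dot\omega\|\leq C\bar\alpha f+C\eta\Delta e^{t/4},\qquad\langle u,\dot\omega\rangle\leq-\tfrac14\bar\alpha f+C\eta\Delta e^{t/4}.
\end{equation}
Furthermore,
\[
(v-v^0)^\perp(t)=\int_0^te^{-t}\dot\omega(s)\,ds,\qquad(x-x^0)^\perp(t)=\int_0^t(e^{-s}-e^{-t})\dot\omega(s)\,ds .
\]
Thus $\Delta\leq\int_0^\infty e^{-s}\|\dot\omega\|\,ds\leq CA+C\eta\Delta$, and so $\Delta\leq CA$ for small $\eta$. The second bound in \eqref{dev} now yields
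\[
\langle u,x_\infty\rangle+\rho_*=\int_0^\infty e^{-s}\langle u,\dot\omega\rangle\,ds\leq-\big(\tfrac14-C\eta\big)A<0 .
\]
The required smallness of $\eta$ does not depend on $\alpha$. Since $2u_i-u_{i+n}-u_{i-n}=\ell^2u_i$,
\[
\frac1N\sum_i(u_i-u_{i+n})\cdot(x_{\infty,i}-x_{\infty,i+n})=\ell^2\langle u,x_\infty\rangle<-\ell r_* .
\]
Hence there is an index $j$ with $|x_{\infty,j}-x_{\infty,j+n}|>r_*$. The limiting interaction of this pair is less than $1$.

\smallskip\noindent\emph{Step 3: the function $\phi=\langle y,Qy\rangle^{1/2}$ satisfies $\liminf_{t\to\infty}\phi>0$.}
By \eqref{apriori}, $\dot y=DQy+R$ with $\|R\|\leq C_0\eta^2e^{-t/2}$. Since $D\geq0$ and $\|Qy\|\leq\phi$, almost everywhere
\[
\dot\phi\geq-\|R\|,\qquad\|\dot y\|\leq\phi+\|R\| .
\]
If $\liminf\phi=0$, the first inequality gives $\phi(t)\leq\int_t^\infty\|R\|\,ds\leq C\eta^2e^{-t/2}$. The second then gives $\|y(t)-w(0)u\|\leq C\eta^2$ for all $t$. Thus $|y_j-y_{j+n}|\geq\frac56\ell\eta-C\eta^2>0$. By \eqref{form} and Step 2, $\phi$ is then bounded below by a positive constant, which is a contradiction.

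\smallskip\noindent\emph{Step 4: the state at a sufficiently large time $t_1$ is slow.}
Let $\delta=3C_0\eta e^{-3t_1/4}$. Consider any trajectory $(\tilde x,\tilde v)$, with any control, that starts at time $t_1$ close enough to $(x(t_1),v(t_1))$. By \eqref{conf} and \eqref{apriori}, $\|P(\tilde x(t))-Q\|\leq\delta$ for all $t\geq t_1$. Put $\tilde y=e^t\tilde v$, and let $\alpha$ and $D$ now refer to the new control. We show that $\|\tilde y\|$ grows exponentially, uniformly over these trajectories. There are two cases.

\emph{(a) $Q$ is singular.} By \eqref{form}, the graph of pairs whose limiting interaction is less than $1$ is disconnected. If $S$ is one of its components, then $\one_S/|S|-\one_{S^c}/|S^c|$ lies in $\ker Q$ and has no zero entry. So every nonzero vector in the range of $Q$ has at least two nonzero entries. At most one diagonal entry of $D$ vanishes. By compactness there is $\lambda\in(0,1]$, depending only on $Q$, such that
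\[
\langle Qz,DQz\rangle\geq\lambda\langle z,Qz\rangle\qquad\text{for all $z$ and all admissible $D$.}
\]
Hence $\tilde\phi=\langle\tilde y,Q\tilde y\rangle^{1/2}$ satisfies $\frac d{dt}\tilde\phi\geq\lambda\tilde\phi-\delta\|\tilde y\|$, while $\frac d{dt}\|\tilde y\|\leq\tilde\phi+\delta\|\tilde y\|$. For large $t_1$ we have $\kappa:=4\delta/\lambda\leq\lambda/2$, and so
\[
\frac d{dt}\big(\tilde\phi-\kappa\|\tilde y\|\big)\geq\frac\lambda2\tilde\phi-2\delta\|\tilde y\|=\frac\lambda2\big(\tilde\phi-\kappa\|\tilde y\|\big).
\]
Since $\kappa\|y(t_1)\|=O(e^{-t_1/2})$, Step 3 shows that $\phi(t_1)-\kappa\|y(t_1)\|>0$ for large $t_1$. This quantity has a positive lower bound over nearby starting states. As $\|\tilde y\|\geq\tilde\phi$, the claimed growth follows.

\emph{(b) $Q\geq\lambda\Id$ for some $\lambda>0$.} View $Y=Q^{1/2}\tilde y$ as an $N\times2$ matrix. The matrix $y(t_1)$ has rank two, because $y(0)=w(0)u$ has rank two and \eqref{y} is linear along the trajectory. So $Y$ has rank two for nearby starting states. It satisfies $\dot Y=(H+H')Y$, where $H=Q^{1/2}DQ^{1/2}\geq0$ and $\|H'\|\leq\delta/\sqrt\lambda$. Let $\Pi$ be the orthogonal projection onto the column space of $Y$. Then
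\[
\frac d{dt}\ln\det(Y^{\mathsf T}Y)=2\,\mathrm{tr}\big(\Pi(H+H')\big).
\]
At a given time, let $i$ be an index for which $\alpha_i$ is largest. The column space has dimension two, so it contains a Euclidean unit vector $\zeta$ with $(Q^{1/2}\zeta)_i=0$. The other diagonal entries of $D$ are at least $1/2$. Therefore $\mathrm{tr}(\Pi H)\geq\zeta^{\mathsf T}H\zeta\geq\lambda/2$. For large $t_1$, the derivative above is thus at least $\lambda-4\delta/\sqrt\lambda\geq\lambda/2$. Since $\det(Y^{\mathsf T}Y)\leq N^2\|\tilde y\|^4$, the claimed growth follows again.

In both cases $(x(t_1),v(t_1))$ is slow, contrary to our assumption.
\end{proof}

\subsection{Exponential gain}

\begin{theorem}[Total Inactivation]\label{th:var}
Assume Hypotheses \ref{hyp:a} and \ref{hyp:b}, and let $\eta>0$ be small enough.
\begin{itemize}
\item[(i)] Take the initial condition $X^0$, and let $\V_0$ be the cost of the zero control. For all $\tau,\theta>0$ there is $c>0$ such that every $\alpha\in\U$ with $\int_0^\tau\bar\alpha\,dt\geq\theta$ satisfies
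\[
\V_\alpha(T)\geq c\,e^{cT}\,\V_0(T)\qquad\text{for all }T\geq0 .
\]
In particular, as $T\to\infty$, the optimal controls for the final time $T$ tend to zero in $L^1(0,\tau)$, for every $\tau$.
\item[(ii)] There are a neighborhood of $X^0$ in $(\R^2)^N\times(\R^2)^N$ and a constant $c>0$ such that $G(T)\geq c\,e^{cT}$ for all $T>0$ and all initial conditions in this neighborhood.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The set $\mathcal K=\{\alpha\in\U:\int_0^\tau\bar\alpha\,dt\geq\theta\}$ is weak-$*$ compact. By Proposition \ref{prop:slow}, each $\alpha\in\mathcal K$ drives $X^0$ to a slow state at some time $t_\alpha$. We use (F2) before $t_\alpha$, and (F3) together with the definition of a slow state after $t_\alpha$. This shows that \eqref{slow} holds, with some constant $c_\alpha>0$, for all initial conditions and controls in a neighborhood of $(X^0,\alpha)$. A finite subcover gives a neighborhood $\mathcal O\subset\Omega$ of $X^0$ and a constant $c_1>0$ such that
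\begin{equation}\label{unif}
\|y(t)\|\geq c_1e^{c_1t}\qquad\text{for all $t\geq0$, all $\alpha\in\mathcal K$ and all initial conditions in $\mathcal O$.}
\end{equation}
Since $\|y^0\|\leq\frac65\eta$, the inequality in (i) follows. For large $T$, no control in $\mathcal K$ can be optimal, which gives the last assertion.

(ii) Take $\tau=1$ and $\theta=m$, so that \eqref{unif} covers $\UFS$. As a competitor we use a small control that cancels the mean velocity and then switches off. For small $b\in\R^2$, define $\alpha^b\in\U$ by
\[
\alpha_i^b=|b|+b\cdot u_i\ \text{ on }[0,1],\qquad\alpha^b=0\ \text{ on }(1,\infty).
\]
On $[0,1]$ we have $\overline{\alpha^bu}=b/2$. Starting from $X^0$, we have $B(x)y\to fu$ uniformly on $[0,1]$ as $b\to0$. Hence
\[
\bar y(1)=-\int_0^1e^{(1-|b|)(1-s)}\,\overline{\alpha^bB(x)y}\,ds=-\frac b2\int_0^1e^{1-s}f(s)\,ds+o(|b|).
\]
By \eqref{free}, there is $t_1\geq1$ at which the free trajectory from $X^0$ satisfies
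\begin{equation}\label{tail}
\|B(x(t_1))\|+C_0\|v(t_1)\|<c_1/2 .
\end{equation}
Choose $\varepsilon>0$ so small that, starting from $X^0$ with control $\alpha^b$, inequality \eqref{tail} holds for $|b|\leq\varepsilon$, and $b\cdot\bar y(1)<0$ for $|b|=\varepsilon$. Both properties persist for initial conditions in a bounded neighborhood $\mathcal O'\subset\mathcal O$ of $X^0$.

For each of these, Brouwer's theorem gives $b$ with $|b|\leq\varepsilon$ and $\bar y(1)=0$. Under $\alpha^b$ we then have $\bar y=0$ and $\dot y=B(x)y$ for $t\geq1$. By \eqref{conf} and \eqref{tail}, $\|B(x(t))\|\leq c_1/2$ for $t\geq t_1$. Since $\|\dot y\|\leq\|y\|$ at all times, $\|y(T)\|\leq e^{t_1}\|v(0)\|e^{c_1T/2}$. Comparison with \eqref{unif} proves (ii).
\end{proof}

\begin{cor}[Characterization of bounded gain]\label{cor:iff}
Assume Hypothesis \ref{hyp:a}, and let $N\geq3$, $d\geq2$ and $0<M\leq1$. The gain is bounded over all initial conditions and final times if and only if $a\equiv1$.
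\end{cor}

\begin{proof}
Positions and velocities that start in a two-dimensional subspace stay in it under every control. So Theorem \ref{th:var} gives an unbounded gain in every dimension $d\geq2$ when $a\not\equiv1$. The converse is Theorem \ref{th:const}.
\end{proof}

\begin{remark}
For $a(r)=(1+r^2)^{-\beta}$ with any $\beta>0$, we have $r_*=0$. By Lemma \ref{lem:conf}, the flock has diameter $O(\eta)$ at all times and under all controls, so $a_{ij}=1-O(\eta^2)$. Yet the gain grows exponentially, whereas for $M=1$ the approximation $a\equiv1$ predicts $G\leq N/(N-1)$.
\end{remark}

\section{Final cost with nearly maximal gain}\label{sec:max}

We now show that the exponent in Proposition \ref{prop:upper} is nearly optimal when $m$ is small. Let $d=1$, let $N$ be even, and assume $m\leq1/256$. Set $\delta=(m/50)^2$ and
\begin{equation}\label{kernel}
a=1\ \text{ on }[0,1],\qquad a=\delta\ \text{ on }[1+\delta,\infty),\qquad a\ \text{ affine on }[1,1+\delta].
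\end{equation}
Split the agents into two groups $I_+$ and $I_-$ of size $N/2$, moving towards each other:
\begin{equation}\label{data}
(x_i,v_i)(0)=(-\tfrac34,\delta)\ \text{ for }i\in I_+,\qquad(x_i,v_i)(0)=(\tfrac34,-\delta)\ \text{ for }i\in I_- .
\end{equation}
Without control, the groups meet and their velocities cancel. A full-strength control either stops both groups before they meet, or slows one so much that the other drags it along.

\begin{prop}\label{prop:two}
In this setting, every $\alpha\in\UFS$ gives $\|v(t)\|\geq\frac14\delta^2e^{-3mt}$ for all $t\geq0$.
\end{prop}

The proof is given in the Appendix.

\begin{theorem}[Nearly maximal gain]\label{th:max}
Let $N$ be even and $m\leq1/256$. For the interaction \eqref{kernel} and the initial condition \eqref{data}, there is $c>0$ such that
\[
G(T)\geq c\,e^{2(1-3m)T}\qquad\text{for all }T>0 .
\]
Consequently, in every dimension $d\geq1$,
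\[
2(1-3m)\leq\sup\ \limsup_{T\to\infty}\frac{\ln G(T)}T\leq2(1-m),
\]
where the supremum is over all $a$ satisfying Hypothesis \ref{hyp:a} and all initial conditions with $v(0)\neq0$.
\end{theorem}

\begin{proof}
With $\alpha\equiv0$, the groups move as two points with velocities $\pm p$ at distance $r$, where $\dot r=-2p$ and $\dot p=-a(r)p$. Hence $2p=2\delta-\int_r^{3/2}a(s)\,ds$, which is at least $\delta/2$ while $r\geq1$. So $r$ reaches $1$ by time $1/\delta$. Afterwards $\dot p=-p$, and $r$ decreases by at most $2\delta$. Thus $\|v(t)\|\leq\delta e^{1/\delta}e^{-t}$ for all $t$, and Proposition \ref{prop:two} gives the first claim. The example embeds in every dimension, and the upper bound is Proposition \ref{prop:upper}.
\end{proof}

\begin{remark}
The lower bounds in Theorems \ref{th:var} and \ref{th:max} concern long horizons, and their constants may be very small. We have not determined the exact supremum in Theorem \ref{th:max}, nor whether Corollary \ref{cor:iff} holds for $d=1$, $N=2$ or $M>1$. We also leave open whether a non-constant interaction can produce Inactivation for the integral cost, which \cite{PPS} excludes for $a\equiv1$ and $M=1$.
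\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $p$ and $-q$ be the mean velocities of $I_+$ and $I_-$, so that $p(0)=q(0)=\delta$ and $\|v\|\geq(|p|+|q|)/2$. Put $g=Pv$, so that $\dot v_i=-v_i+(1-\alpha_i)g_i$. Let $t_*$ be the first time at which some agent is at distance $1/8$ from its starting point. Let $t_1$ be the first time at which $\min(p,q)\leq2\delta\max(p,q)$. Either time may be infinite.

Before $t_*$, the interaction equals $1$ within each group and $\delta$ between the groups. Hence
\begin{equation}\label{pq}
\begin{aligned}
g_i&=\tfrac{1-\delta}2v_i+\tfrac12(p-\delta q)\quad(i\in I_+),&\qquad\dot p&=-\tfrac\delta2(p+q)-\tfrac2N\textstyle\sum_{i\in I_+}\alpha_ig_i,\\
g_i&=\tfrac{1-\delta}2v_i-\tfrac12(q-\delta p)\quad(i\in I_-),&\qquad\dot q&=-\tfrac\delta2(p+q)+\tfrac2N\textstyle\sum_{i\in I_-}\alpha_ig_i .
\end{aligned}
\end{equation}

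\smallskip\noindent\emph{(i) Before $t_1$.} Let $t<\min(t_1,t_*)$. Then $p,q>0$, and $F=p-\delta q$ lies in $[p/2,p]$. For $i\in I_+$, it follows that $v_i$ stays nonnegative and that $g_i\geq p/4$. Let $z=\max_{i\in I_+}v_i$. Since $0\leq g_i\leq(z+p)/2$ on $I_+$, almost everywhere
\[
\dot z\leq-\tfrac{1+\delta}2z+\tfrac12F,\qquad\dot p\geq-\tfrac{1+\delta}2p+\tfrac12F-m(z+p).
\]
Therefore
\[
\frac d{dt}\big(z-\tfrac32p\big)\leq\tfrac{3m-1-\delta}2\big(z-\tfrac32p\big)+\big(\tfrac{15}4m-\tfrac18\big)p .
\]
The last term is negative and $z(0)<\frac32p(0)$, so $z\leq\frac32p$. We have shown that
\begin{equation}\label{cone}
0\leq v_i\leq\tfrac32p,\qquad\tfrac14p\leq g_i\leq\tfrac54p\qquad(i\in I_+).
\end{equation}
By symmetry, the same bounds hold on $I_-$ with $-v_i,-g_i,q$ in place of $v_i,g_i,p$. Insert them in \eqref{pq} and use $\sum_i\alpha_i=M$:
\[
\frac d{dt}(p+q)\geq-\big(\delta+\tfrac52m\big)(p+q)\geq-3m(p+q),\qquad\frac d{dt}\ln(pq)\leq-\frac m2 .
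\]
The first inequality gives
\begin{equation}\label{phase1}
\|v(t)\|\geq\tfrac12(p+q)\geq\delta e^{-3mt}.
\end{equation}
The second gives $2\delta\max(p,q)^2\leq pq\leq\delta^2e^{-mt/2}$. By \eqref{cone}, each agent therefore travels at most $\frac6m\sqrt{\delta/2}<\frac1{10}$ before $\min(t_1,t_*)$. By (F1), it travels at most $16\delta<\frac1{40}$ in any further $16$ units of time. If $t_1=\infty$, it follows that $t_*=\infty$, and \eqref{phase1} finishes the proof. Otherwise $t_*>t_2:=t_1+16$.

\smallskip\noindent\emph{(ii) Between $t_1$ and $t_2$.} By symmetry, assume that $q(t_1)=2\delta p_1$, where $p_1=p(t_1)$. By \eqref{phase1}, $p_1\geq\delta e^{-3mt_1}$. By \eqref{cone} and (F1), for $t\geq t_1$ all the $v_i$ lie in $[-3\delta p_1,\frac32p_1]$. So do the $g_i$, which are convex combinations of them. From \eqref{pq} we get $\dot p\geq-(\delta+3m)p_1\geq-4mp_1$, whence
\begin{equation}\label{phase2}
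p\geq(1-64m)p_1\geq\tfrac34p_1\qquad\text{on }[t_1,t_2].
\end{equation}

The quantity $\max(0,\max_{i\in I_-}v_i)$ vanishes at $t_1$. By \eqref{model}, its derivative is at most $\frac\delta2p\leq\frac34\delta p_1$. So on $[t_1,t_2]$ we have $v_i\leq12\delta p_1$ for $i\in I_-$. Thus $-q\leq12\delta p_1$, and $g_i\leq13\delta p_1$ for $i\in I_-$. It follows that
\[
\dot q\leq\big(-\tfrac38+6\delta+26m\big)\delta p_1\leq-\tfrac14\delta p_1 .
\]
Hence $q\leq0$ on $[t_1+8,t_2]$. On this interval \eqref{pq} gives $g_i\geq\frac{1-\delta}2v_i$ for all $i$, so $\dot v_i\geq-\frac12v_i$ whenever $v_i<0$. We conclude that
\[
v_i(t_2)\geq-3e^{-4}\delta p_1\geq-\tfrac18\delta p_1\qquad\text{for all }i .
\]

\smallskip\noindent\emph{(iii) After $t_2$.} For every configuration $x$, all entries of $P(x)$ are at least $\delta/N$. Therefore
\[
(P(x)v(t_2))_i=\sum_jP_{ij}(x)\big(v_j(t_2)+\tfrac18\delta p_1\big)-\tfrac18\delta p_1\geq\tfrac\delta2p(t_2)-\tfrac18\delta p_1\geq\tfrac14\delta p_1 .
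\]
Lemma \ref{lem:trap} gives $\|v(t)\|\geq\frac14\delta p_1e^{-2m(t-t_2)}\geq\frac14\delta^2e^{-3mt}$ for $t\geq t_2$. For $t\leq t_2$, the claim follows from \eqref{phase1} and \eqref{phase2}.
\end{proof}

\end{document}
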